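# Probing, numerical diffusion and the limits of measurement-error rejection for a scalar conservation law with nonlocal velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a conservation law with decreasing nonlocal velocity that models a re-entrant factory. We ask how well any causal controller can stabilize a positive equilibrium in $L^2$ when the outflux is measured with an error of known bound $D$. Input-to-state stability estimates leave a residual of order $D$. For the conservation law, we remove this residual at every decay rate by timing narrow probing pulses. For the upwind scheme with mesh size $h$, we prove that this is impossible at rates above the open-loop rate. The least residual is then of order

$$\min\{D,\ \max(D^{1/2}h^{3/8},\ Dh^{1/4})\}.$$

This law holds on fine meshes and for $D$ at most the equilibrium density. Its upper bound needs a sufficiently large overshoot constant and an equilibrium that is not a critical point of the flux. Both constructions are local for general velocities and semi-global for the velocity $A/(B+s)$.

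## 1. Introduction

In a semiconductor factory, items return to the same machines many times, so their speed depends on the load of the whole factory. The continuum model of [2] describes this by

$$
\begin{cases}
\partial_t\rho+\lambda(W(t))\,\partial_x\rho=0,\qquad W(t)=\int_0^1\rho(t,x)\,dx,\\
\rho(0,x)=\rho_0(x),\qquad \lambda(W(t))\,\rho(t,0)=U(t),
\end{cases}\tag{1.1}
$$

for $t>0$ and $x\in(0,1)$. Here $\rho\ge0$ is the product density and the influx $U\ge0$ is the control. We assume throughout that $\lambda\in C^2([0,\infty);(0,\infty))$ and $\lambda'<0$. The standard example is

$$\lambda(s)=\frac{A}{B+s},\qquad A,B>0.\tag{1.2}$$

Well-posedness of (1.1) is proved in [4]. Stabilization of an equilibrium $\rho^*$ by proportional feedback of the outflux is treated locally in [5]. For the velocity (1.2), it is treated globally in [3], together with the upwind scheme. Time-varying feedback laws are designed in [13]. If $W$ itself is measured, the law $U=\rho^*\lambda(W)$ gives finite-time stability [10], and an event-triggered version is studied in [6].

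Göttlich, Herty and Weldegiyorgis [9] consider the perturbed measurement

$$Y(t)=\lambda(W(t))\big(\rho(t,1)+d(t)\big).\tag{1.3}$$

For the velocity (1.2) and the feedback $U-\rho^*\lambda(\rho^*)=k\,(Y-\rho^*\lambda(\rho^*))$, they study input-to-state stability (ISS) of (1.1) and of its upwind scheme. When $|d|\le D$, their estimates take the form

$$\|\rho(t)-\rho^*\|\le\gamma_2e^{-\gamma_1t}\|\rho_0-\rho^*\|+\varepsilon\tag{1.4}$$

in the $L^2$ norm, with residual $\varepsilon=\gamma_3D$.

In this paper, we determine how small $\varepsilon$ can be when the rate $\gamma_1$ is prescribed and $U$ may be any causal function of $Y$. Let $\rho^*>0$. We rescale density and time so that

$$\rho^*=1,\qquad\lambda(1)=1,$$

and we define $\theta>0$ and $\omega\in\mathbb R$ by

$$\theta=-\lambda'(1),\qquad\theta\int_0^1e^{\omega s}\,ds=1.\tag{1.5}$$

Then $-\omega$ is the real eigenvalue of the linearization with constant influx, and we call $\omega$ the open-loop rate. The case $\theta=1$ occurs exactly when $\rho^*$ is a critical point of the flux $s\lambda(s)$. The velocity (1.2) becomes $\lambda(1+w)=1/(1+\theta w)$ with $\theta<1$.

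We prove three results.

1. Let $\gamma_1>\max(\omega,0)$. A controller that leaves the equilibrium at rest, as ISS requires, has a residual of order at least $D$ for small $D$. We show this for (1.1) with the velocity (1.2), and for the scheme on fine meshes with a general velocity.
2. A controller that knows $D$ and may probe the system can replace $\varepsilon$ by $\varepsilon e^{-\gamma_1t}$, with $\varepsilon>0$ arbitrarily small. The solution of (1.1) is then independent of $d$.
3. For the upwind scheme with small mesh size $h$, $D\le1$ and $\gamma_1>\max(\omega,0)$, every controller has a residual of order at least

$$
\Psi(D,h)=\min\{D,\max(D^{1/2}h^{3/8},Dh^{1/4})\}=
\begin{cases}
D,& D\le h^{3/4},\\
D^{1/2}h^{3/8},& h^{3/4}\le D\le h^{1/4},\\
Dh^{1/4},& h^{1/4}\le D\le1.
\end{cases}\tag{1.6}
$$

If $\theta\ne1$ and $\gamma_2$ is large enough, the order (1.6) is attained. The controllers in 2 and 3 work near the equilibrium, and on any prescribed ball of initial data for the velocity (1.2).

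The exponents have a simple explanation. The transit time of a pulse depends on $W$, and an error in the amplitude cannot shift a sharp front. The scheme, however, spreads every pulse to width $h^{1/2}$. A pulse of height $a\gg D$ then costs $ah^{1/4}$ in $L^2$, and its arrival can be timed to within $h^{1/2}D/a$. Balancing these two quantities, or not probing at all, gives (1.6).

Several ideas are borrowed. Probing in order to learn goes back to dual control [7], and the use of timing as a carrier of information to [1]. Our estimators are transient forms of Little's law [11], and we feed them into the linearization of the law in [10]. The lower bounds use indistinguishable trajectories, as in optimal recovery [12]. For the loss of observability under discretization of linear waves, see [14]. To our knowledge, neither exact rejection of $d$ nor a lower bound on the residual over all controllers was known for this model.

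Section 2 treats the conservation law and Section 3 the scheme. Section 4 contains two examples.

## 2. Rejection of the measurement error for the conservation law

By [4, Theorem 2.3, Remarks 2.4 and 2.6], nonnegative data $\rho_0\in L^2(0,1)$ and $U\in L^2(0,T)$ determine a unique weak solution $\rho\in C([0,T];L^2(0,1))$ of (1.1). It is nonnegative, it has $L^2$ traces, and it is constant along the curves $x-\xi(t)=\text{const}$, where $\xi(t)=\int_0^t\lambda(W)\,ds$.

**Definition 2.1 (Controller and residual).** A *controller* is a causal map $Y\mapsto U\ge0$ on $L^2_{\rm loc}[0,\infty)$. It is *non-probing* if it maps $Y\equiv1$ to $U\equiv1$. Given $\gamma_1,\gamma_2,R,D>0$, it *attains the residual* $\varepsilon$ if, whenever $\rho_0\ge0$, $\|\rho_0-1\|\le R$ and $|d|\le D$, the closed loop has a solution and every solution satisfies (1.4) for all $t\ge0$.

Every controller that gives ISS is non-probing, because $\rho_0\equiv1$ and $d\equiv0$ must lead to $\rho\equiv1$.

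**Theorem 2.2 (Lower bound without probing).** *Let $\lambda$ be given by (1.2). Let $\gamma_1>\omega$, $\gamma_2\ge1$ and $D\le(1-e^{-\omega})R$. If a non-probing controller attains the residual $\varepsilon$, then*

$$\varepsilon\ge D\Big(\frac1\omega-\frac1{\gamma_1}\Big)\Big(\frac{\omega}{\gamma_1\gamma_2}\Big)^{\omega/(\gamma_1-\omega)}.$$

**Theorem 2.3 (Exact rejection with probing).** *For every $\gamma_1>0$ there are $R,\gamma_2>0$ with the following property. For all $D,\varepsilon>0$ there is a controller such that, whenever $\rho_0\ge0$, $\|\rho_0-1\|\le R$ and $|d|\le D$, the closed loop has a unique solution. This solution does not depend on $d$, and*

$$\|\rho(t)-1\|\le e^{-\gamma_1t}\big(\gamma_2\|\rho_0-1\|+\varepsilon\big),\qquad t\ge0.$$

*For the velocity (1.2), any $R>0$ may be prescribed, with $\gamma_2$ depending on $R$.*

**Remark 1.** The pulses used below are narrow but have height of order $1+D$. Theorem 2.3 therefore makes no claim about the supremum norm.

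For the proofs, put $v=\rho-1$ and $w=W-1$. Then $|w|\le\|v\|$, and for all $w\ge-1$,

$$|\lambda(1+w)-1|\le C|w|,\qquad\lambda(1+w)=1-\theta w+O(w^2).\tag{2.1}$$

Let $\varphi(t)$ be the entry time of the characteristic that leaves at time $t$, with $\varphi(t)=0$ if $\xi(t)\le1$. Integration along the characteristics gives

$$w(t)=\int_0^{(1-\xi(t))_+}v(0,x)\,dx+\int_{\varphi(t)}^t\big(U-\lambda(W)\big)\,ds.\tag{2.2}$$

*Proof of Theorem 2.2.* Let $\delta=D/(e^\omega-1)$. Solve $\xi'=1/(1+\delta e^{-\omega\xi})$ with $\xi(0)=0$, and set

$$v(t,x)=\delta e^{\omega(x-\xi(t))}.$$

By (1.5) we have $\theta w(t)=v(t,0)$. Hence $\xi'=\lambda(W)$, and $\rho=1+v$ solves (1.1) with $U\equiv1$.

The disturbance $d=v(t,0)-v(t,1)$ satisfies $|d|\le D$ and gives $Y\equiv1$. So $\rho$ is a closed-loop solution for every non-probing controller. Moreover, $D/\omega\le\|v(0)\|\le\delta e^\omega\le R$ and $\xi(t)\le t$. Thus (1.4) yields

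$$\varepsilon\ge\|v(0)\|\big(e^{-\omega t}-\gamma_2e^{-\gamma_1t}\big).$$

The claim follows by choosing $t$ with $e^{(\gamma_1-\omega)t}=\gamma_1\gamma_2/\omega$. ∎

*Proof of Theorem 2.3.* The controller works in cycles of length 4. Constants $C$, and those in $O(\cdot)$, depend only on $\lambda$.

*Step 1: one cycle.* Let $\eta=1/N$, where $N$ is a large integer. For $N-1\le i\le3N-2$ put

$$s_i=i\eta,\qquad I_i=\big[s_i+1-\tfrac\eta2,\ s_i+1+\tfrac\eta2\big],\qquad H_i=[s_i+1+\eta,\ s_i+1+2\eta).\tag{2.3}$$

Pulse $i$ is sent at time $s_i$, detected during $I_i$ and used during $H_i$. The intervals $H_i$ partition $[2,4)$.

Fix $0<\delta\le\eta^2/2$. Let $a=8(1+D)$, and define $\sigma$ by $2Na^2\sigma=\delta^2$. Let $\chi$ be the indicator function of $\bigcup_i[s_i,s_i+\sigma)$. Then $\|a\chi\|_{L^2}=\delta$ and $\int a\chi\le\delta^2$.

Let $t_i$ be the essential infimum of $\{t\in I_i:Y(t)>a/2\}$, and put $\tau_i=t_i-s_i-1$. If this set is null, put $\tau_i=0$. The control is $U=1+u+a\chi$, where $u=0$ on $[0,2)$ and

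$$u(t)=-\theta\hat w(t),\qquad\hat w(t)=\int_{t-1}^tu\,ds+\tau_i,\qquad t\in H_i.\tag{2.4}$$

This is a linear Volterra equation for $u$. Since $|\tau_i|\le\eta/2$, Gronwall's inequality gives $|u|\le C\eta$, and so $U>0$. Each $I_i$ ends before $H_i$ begins. Hence the closed loop has a unique solution, obtained interval by interval.

*Step 2: the estimation error.* Assume $\|v(0)\|\le\eta^2/2$ and put $G=\|v(0)\|+\delta\le\eta^2$. We prove by induction on $i$ that

$$|\hat w-w|\le C\eta G\le G\quad\text{on }H_i.\tag{2.5}$$

Only the weaker bound $G$ is used as the induction hypothesis, so the constants do not grow with $i$.

Before $H_i$, the hypothesis gives $|u|\le\theta(|w|+G)$. By (2.1), (2.2) and Gronwall's inequality, $|u|+|w|\le CG$ there. For $t\in I_i$ we therefore have $t-\varphi(t)=1+O(G)$. So $\varphi(I_i)$ contains pulse $i$ in its interior and meets no other pulse. For almost every $t\in I_i$,

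$$Y(t)=\lambda(W(t))\Big(\frac{U(\varphi(t))}{\lambda(W(\varphi(t)))}+d(t)\Big).$$

This is at most $a/4$ if $\chi(\varphi(t))=0$, and at least $3a/4$ otherwise. Hence $\varphi(t_i)=s_i$, whatever $d$ is. In other words,

$$\tau_i=\int_{s_i}^{t_i}\big(1-\lambda(W)\big)\,ds.\tag{2.6}$$

In particular $|\tau_i|\le CG$. By (2.4) and (2.2), a bound $|u|+|w|\le CG$ then holds on $H_i$ as well.

For $t\in H_i$, the endpoints of $[\varphi(t),t]$, $[t-1,t]$ and $[s_i,t_i]$ differ by $O(\eta)$. Comparing (2.2) with (2.4) and (2.6) proves (2.5). The same induction shows that the $\tau_i$, and hence $\rho$, do not depend on $d$.

*Step 3: iteration.* Write $v(t,0)=a\chi/\lambda(W)+\beta$, where $\beta=(1+u-\lambda(W))/\lambda(W)$. We have $|\beta|\le CG$ on $[0,4)$. By (2.1) and (2.5), $|\beta|\le C\eta G$ on $[2,4)$. Since $\varphi(4)>2$,

$$\sup_{t\le4}\|v(t)\|\le C\big(\|v(0)\|+\delta\big),\qquad\|v(4)\|\le C\eta\|v(0)\|+C\delta.$$

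Let $\mu=e^{-5\gamma_1}$. Fix $\eta$ with $C\eta\le\mu/2$, and put $R=\eta^2/2$. In cycle $k=0,1,\dots$ we use $\delta=\delta_0\mu^k$. For small $\delta_0$, induction gives

$$\|v(4k)\|\le R,\qquad\|v(4k)\|\le\mu^k\big(\|v(0)\|+2C\delta_0/\mu\big).$$

The theorem follows by taking $\delta_0$ small in terms of $\varepsilon$.

*Step 4: large data for the velocity (1.2).* With $U\equiv1$ we have $v(t,0)=\theta w(t)$. Hence $\|v(t)\|\le\|v(0)\|+\theta\sup_{s\le t}\|v(s)\|$, which gives $\|v(t)\|\le\|v(0)\|/(1-\theta)$. All transit times are thus at most some $T_R$, and

$$\|v(t)\|\le\theta\sup_{t-T_R\le s\le t}\|v(s)\|,\qquad t\ge T_R.$$

So $\|v(T_0)\|\le\eta^2/2$ at a time $T_0$ that depends only on $\theta$, $R$ and $\eta$. We start the cycles at $T_0$, which changes only the constants. ∎

## 3. Rejection of the measurement error for the upwind scheme

Let $h=1/J$, $\Delta t=\nu h$ and $t^n=n\Delta t$, where $\nu>0$ is fixed. We impose $\nu\lambda(0)\le1$, which is the CFL condition for all nonnegative states. It implies $\nu<1$. With a general influx, the scheme of [3, 9] reads

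$$
\begin{cases}
\rho_j^{n+1}=(1-r^n)\rho_j^n+r^n\rho_{j-1}^n,\qquad 1\le j\le J,\\
W^n=h\sum_{j=1}^J\rho_j^n,\qquad r^n=\nu\lambda(W^n),\\
\lambda(W^n)\rho_0^n=U^n,\qquad Y^n=\lambda(W^n)(\rho_J^n+d^n).
\end{cases}\tag{3.1}
$$

We write $v_j^n=\rho_j^n-1$, $w^n=W^n-1$ and $\|f\|^2=h\sum_{j=1}^Jf_j^2$.

**Definition 3.1 (Discrete controller and residual).** A *controller* is any sequence of maps $U^n=\mathcal K_n(Y^0,\dots,Y^n)\ge0$. The maps may depend on $h$ and $D$. The controller is *non-probing* if $\mathcal K_n(1,\dots,1)=1$ for all $n$. It *attains the residual* $\varepsilon$ if

$$\|v^n\|\le\gamma_2e^{-\gamma_1t^n}\|v^0\|+\varepsilon,\qquad n\ge0,\tag{3.2}$$

whenever $\rho^0\ge0$, $\|v^0\|\le R$ and $\sup_n|d^n|\le D$.

**Theorem 3.2 (The least residual).** *Let $\gamma_1>0$. The following statements hold for all $0<D\le1$ and all $J\ge J_0$. The constants, including $J_0$, do not depend on $D$ or $J$.*

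*(a) Let $\gamma_1>\omega$. For all $\gamma_2,R>0$ there are $c,J_0>0$ such that no controller attains the residual $c\,\Psi(D,h)$, and no non-probing controller attains the residual $cD$.*

*(b) Let $\theta\ne1$. There are $\gamma_2,R,C,J_0>0$ such that some controller attains the residual $C\,\Psi(D,h)$. For the velocity (1.2), any $R>0$ may be prescribed.*

*(c) Let $\gamma_1<\omega$. There are $\gamma_2,R,J_0>0$ such that $U^n\equiv1$ attains the residual $0$.*

Parts (a) and (b) determine the least residual up to constant factors. Part (c) shows that the threshold $\omega$ in (a) cannot be lowered.

We first represent the scheme by a random walk. For $f\in\mathbb R^J$, let $(\nabla f)_1=f_1$ and $(\nabla f)_j=f_j-f_{j-1}$ for $j\ge2$. With $e_1$ the first unit vector, (3.1) becomes

$$\rho^{n+1}=(I-r^n\nabla)\rho^n+\nu U^ne_1,\qquad v^{n+1}=(I-r^n\nabla)v^n+r^nv_0^ne_1.\tag{3.3}$$

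Fix a solution, so that the $r^l$ are given numbers. Take independent Bernoulli variables with means $r^l$, and let $S_{m,n}$ be their sum over $m\le l<n$. Put

$$P_{m,n}=\prod_{m\le l<n}(I-r^l\nabla),\qquad q_{m,n}=\mathbb P(S_{m,n}<J).$$

Then $(P_{m,n}f)_j=\sum_{i=1}^j\mathbb P(S_{m,n}=j-i)f_i$. So $P_{m,n}$ preserves nonnegativity, commutes with $\nabla$ and does not increase the maximum norm. Young's inequality gives $\|P_{m,n}f\|\le q_{m,n}\|f\|$. By (3.3),

$$v_j^n=(P_{0,n}v^0)_j+\sum_{m<n}\pi_j^{m,n}v_0^m,\tag{3.4}$$

where

$$\pi_j^{m,n}=r^m\,\mathbb P(S_{m+1,n}=j-1)=\mathbb P(S_{m,n}\ge j)-\mathbb P(S_{m+1,n}\ge j).$$

The same formula holds from any starting step. We have $\sum_m\pi_j^{m,n}\le1$, and $\pi_j^{m,n}=0$ for $j>n-m$. Summing (3.4) over $j$ gives

$$w^n=h\sum_j(P_{0,n}v^0)_j+\Delta t\sum_{m<n}q_{m+1,n}\big(U^m-\lambda(W^m)\big).\tag{3.5}$$

For real numbers $f^m$, Jensen's inequality gives

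$$\Big\|\sum_{m<n}\pi^{m,n}f^m\Big\|^2\le\lambda(0)\,\Delta t\sum_{m<n}q_{m+1,n}(f^m)^2.\tag{3.6}$$

From now on, $\sigma=\sqrt{(1-\nu)h}$, $L=\lfloor J/4\rfloor$, and $\Phi$ is the standard normal distribution function. We also put

$$X_{m,n}=h\,\mathbb ES_{m,n}-1=\Delta t\sum_{m\le l<n}\lambda(W^l)-1.$$

**Lemma 3.3.** *For every $T>0$ there are $\kappa_0,C>0$ with the following property. Let $J\ge8$ and $s=t^n-t^m\in[0,T]$, and suppose $|w^l|\le\kappa\le\kappa_0$ for $m\le l<n$.*

*(i) If $|s-1|>C\kappa$, then $|q_{m,n}-\mathbf 1_{s<1}|\le Ch/(s-1)^2$.*

*(ii) If $\frac12\le s\le2$, then $|1-q_{m,n}-\Phi(X_{m,n}/\sigma)|\le C(\kappa+\sqrt h)$.*

*(iii) If $n-m\ge L$, then for all $f$ and $j$,*

$$|(P_{m,n}f)_j|\le Ch^{-1/4}\|f\|,\qquad|(\nabla P_{m,n}f)_j|\le Ch^{1/4}\|f\|.$$

*Proof.* We have $X_{m,n}=s-1+O(\kappa)$. The variance of $hS_{m,n}$ is $\varsigma^2=\sigma^2s\,(1+O(\kappa))$. Chebyshev's inequality gives (i).

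For (ii) we use the Berry–Esseen theorem [8, §XVI.5]. For a sum of independent Bernoulli variables with total variance $V$, it states that the distribution function of the standardized sum is within $C/\sqrt V$ of $\Phi$. Thus

$$1-q_{m,n}=\Phi(X_{m,n}/\varsigma)+O(\sqrt h).$$

Put $x=X_{m,n}/\sigma$ and $b=\sigma/\varsigma\in[\frac12,2]$. Then $|b-1|\le C(\sigma|x|+\kappa)$, and so

$$|\Phi(bx)-\Phi(x)|\le|b-1|\,|x|\,e^{-x^2/8}\le C(\sigma+\kappa).$$

For (iii), the $r^l$ stay in a compact subset of $(0,1)$. For such $r$ and $|y|\le\pi$,

$$|1-r+re^{\mathrm iy}|^2=1-4r(1-r)\sin^2(y/2)\le e^{-y^2/C}.$$

Let $p_i=\mathbb P(S_{m,n}=i)$ for $i\in\mathbb Z$. Parseval's identity gives

$$\sum_ip_i^2\le\int_{\mathbb R}e^{-Ly^2/C}dy\le Ch^{1/2},\qquad\sum_i(p_i-p_{i-1})^2\le\int_{\mathbb R}y^2e^{-Ly^2/C}dy\le Ch^{3/2}.$$

Now apply the Cauchy–Schwarz inequality and $\sum_jf_j^2=\|f\|^2/h$. ∎

In the proofs we write $\Psi=\Psi(D,h)$. Note that $\Psi\le h^{1/4}$, because $D\le1$.

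*Proof of Theorem 3.2(a).* Choose $\gamma$ with $\max(\omega,0)<\gamma<\gamma_1$. By (1.5), there is $\alpha\in(0,1)$ with

$$\alpha^2\theta\int_0^\alpha e^{\gamma s}\,ds>1.\tag{3.7}$$

Put $c_1=(1-\alpha)/2$. Choose $T>0$ with $\gamma_2e^{-(\gamma_1-\gamma)T}\le c_1/2$, and put $K=5e^{\gamma(T+1)}/c_1$. We consider only times $t^n\le T+1$. Constants $C$ may depend on these choices, but not on $c$, $D$ or $h$.

Suppose that a controller attains $\varepsilon=c\Psi$, where $c$ is small. In particular, $K\varepsilon\le R$.

*Step 1: two solutions.* Let $\rho$ be the closed-loop solution with $\rho^0\equiv1$ and $d\equiv0$. Let $U^n$ and $Y^n$ be its controls and measurements. By (3.2), $\|v^n\|\le\varepsilon$.

Let $\tilde\rho$ solve the scheme with the same numbers $U^n$ and with $\tilde\rho^0\equiv1+K\varepsilon$. Tildes mark the quantities that belong to $\tilde\rho$. Define

$$\tilde d^n=Y^n/\lambda(\tilde W^n)-\tilde\rho_J^n.$$

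With this disturbance, $\tilde\rho$ also produces the measurements $Y^n$. The controls cancel in the difference $z=\tilde\rho-\rho$, and (3.3) gives

$$z^n=\tilde P_{0,n}z^0+\sum_{m<n}(r^m-\tilde r^m)\,\nabla\tilde P_{m+1,n}\rho^m.\tag{3.8}$$

*Step 2: the controller cannot distinguish them.* We show by induction that $|\tilde d^n|\le D$. Assume this for all earlier steps. Then $\tilde\rho^0,\dots,\tilde\rho^n$ is the beginning of an admissible closed-loop solution. By (3.2), $\|\tilde v^m\|\le C\varepsilon$ for $m\le n$. Hence $|r^m-\tilde r^m|\le C\varepsilon$, and Lemma 3.3 applies to both solutions with $\kappa=C\varepsilon$.

We claim that for $m<n$,

$$|(\tilde P_{m+1,n}v^m)_J|\le C\varepsilon h^{-1/4},\qquad|(\nabla\tilde P_{m+1,n}v^m)_J|\le C\varepsilon h^{1/4}.\tag{3.9}$$

If $n-m-1\ge L$, this is Lemma 3.3(iii). Otherwise the left-hand sides involve only entries $v_j^m$ with $j\ge J-L>L$. By (3.4), these entries vanish if $m<L$, and they equal $(P_{m-L,m}v^{m-L})_j$ if $m\ge L$. In the latter case we apply Lemma 3.3(iii) to $P_{m-L,m}$. This proves (3.9), since $\tilde P_{m+1,n}$ commutes with $\nabla$ and does not increase the maximum norm.

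Insert $\rho^m=\mathbf 1+v^m$ into (3.8). We have $(\nabla\tilde P_{m+1,n}\mathbf 1)_J=\tilde\pi_J^{m,n}/\tilde r^m$, and these numbers have bounded sum over $m$. There are at most $C/h$ steps, so (3.9) gives

$$|z_J^n|\le C\big(\varepsilon+\varepsilon^2h^{-3/4}\big).$$

There is a second bound. For $n\ge L$, formula (3.4) started at step $n-L$ and Lemma 3.3(iii) give

$$|v_J^n|+|\tilde v_J^n|\le C\varepsilon h^{-1/4}.$$

This also holds for $n<L$, where $v_J^n=0$ and $\tilde v_J^n=K\varepsilon$. In particular $\rho_J^n\le C$. Therefore

$$|\tilde d^n|\le|z_J^n|+C\varepsilon\rho_J^n\le C\Big(\varepsilon+\min\big(\varepsilon^2h^{-3/4},\ \varepsilon h^{-1/4}\big)\Big).$$

By (1.6), the right-hand side is at most $CcD$. For small $c$, this closes the induction.

*Step 3: the masses stay apart.* Let $y^n=\tilde W^n-W^n$. Summing (3.8) over $j$ gives

$$y^n=K\varepsilon\,\mathbb E(1-h\tilde S_{0,n})_++\Delta t\sum_{m<n}\big(\lambda(W^m)-\lambda(\tilde W^m)\big)(\tilde P_{m+1,n}\rho^m)_J.\tag{3.10}$$

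Since $\rho^m\ge0$ and $\lambda$ is decreasing, induction shows that $y^n\ge0$ and that every term in (3.10) is nonnegative.

Let $c$ be small and $J$ large. For $t^n\le\alpha$, Jensen's inequality shows that the first term is at least $K\varepsilon(1-\alpha-C\varepsilon)\ge c_1K\varepsilon$. Moreover, $\lambda(W^m)-\lambda(\tilde W^m)\ge\alpha\theta y^m$. By (3.9) and Lemma 3.3(i),

$$(\tilde P_{m+1,n}\rho^m)_J\ge\tilde q_{m+1,n}-Cc\ge\alpha\qquad\text{if }t^n-t^m\le\alpha.$$

For $t^n>\alpha$ we obtain

$$y^n\ge\alpha^2\theta\,\Delta t\sum_{1\le i\le\alpha/\Delta t}y^{n-i}.$$

By (3.7), $\alpha^2\theta\,\Delta t\sum_{1\le i\le\alpha/\Delta t}e^{\gamma t^i}\ge1$ for large $J$. Induction now gives $y^n\ge c_1K\varepsilon e^{-\gamma t^n}$.

Both solutions satisfy (3.2), by Step 2. At a time $t^n\in[T,T+1]$ this gives

$$c_1K\varepsilon e^{-\gamma t^n}\le y^n\le\gamma_2K\varepsilon e^{-\gamma_1t^n}+2\varepsilon\le\tfrac12c_1K\varepsilon e^{-\gamma t^n}+2\varepsilon.$$

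This contradicts the choice of $K$.

For a non-probing controller, take $\varepsilon=cD$ instead. Then $v\equiv0$, so the terms in (3.9) vanish and $|\tilde d^n|\le C\varepsilon\le D$. Step 3 is unchanged. ∎

*Proof of Theorem 3.2(b).* We adapt the cycle (2.3). Until $\eta$ is fixed in Step 5, constants depend only on $\lambda$ and $\nu$. Let $\eta=1/N$ be small, and assume $h\le\eta^{24}$ and $\|v^0\|\le\eta^2/2$. Put

$$a=\eta^{-2}\Psi h^{-1/4},\qquad G=\|v^0\|+\Psi/\eta.$$

Then $\Psi\le\eta^6$, $G\le\eta^2$ and $\Psi\le\eta G$.

*Step 1: one cycle.* Write $n(t)=\lceil t/\Delta t\rceil$. Pulse $i$ occupies the steps $m_i\le n<m_i'$, where $m_i=n(s_i)$ and $m_i'=n(s_i+\sigma)$. Let $\chi^n$ be the indicator of all these steps. Then

$$\Delta t\sum_na\chi^n\le C\eta^{-3}h^{1/4}\Psi\le C\eta G,\qquad\Delta t\sum_na^2\chi^n\le C\eta^{-5}\Psi^2.\tag{3.11}$$

The control is $U^n=(1+u^n+a\chi^n)_+$, where $u^n=0$ for $t^n<2$ and $u^n=-\theta\hat w^n$ for $2\le t^n<4$. The estimate $\hat w^n$ combines two estimators.

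Let $M=\lfloor1/\Delta t\rfloor$ and $\langle f\rangle^n=\frac1M\sum_{m=n-M}^{n-1}f^m$. The first estimator uses the mass balance:

$$p^n=\frac{\langle u\rangle^n-\theta\,(Q^n-\langle Q\rangle^n)}{1-\theta},\qquad Q^n=\Delta t\sum_{m<n}(U^m-Y^m).$$

The second uses the transit times. Put $F(x)=\Phi(x)-\Phi(x-1)$. Let $l_i$ be the first step $l$ with $t^l\in I_i$ and $Y^l\ge1+aF(0)$. Put $\tau_i=t^{l_i}-t^{m_i}-1$, or $\tau_i=0$ if there is no such step. Define

$$g^n=\langle u\rangle^n+\tau_i,\qquad t^n\in H_i.$$

Finally, $\hat w^n$ is the point of $[p^n-C_0D,\ p^n+C_0D]$ nearest to $g^n$, where $C_0=\theta\lambda(0)/|1-\theta|$. This controller is causal.

We prove by induction on $n$ that

$$|\hat w^n-w^n|\le C\eta G\le G,\qquad2\le t^n<4.\tag{3.12}$$

Again only the weaker bound is used as the hypothesis. It gives $|u^m|\le\theta(|w^m|+G)$ for $m<n$. By (2.1), (3.5), (3.11) and the discrete Gronwall inequality,

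$$|w^m|\le CG\quad(m\le n),\qquad|u^m|\le CG\quad(m<n).\tag{3.13}$$

So the positive part in $U^m$ is inactive, and Lemma 3.3 applies with $\kappa=CG$.

*Step 2: the mass balance.* Apply Lemma 3.3(i) where $|t^n-t^m-1|>C(G+\sqrt h)$, and the trivial bound elsewhere. This gives

$$\Delta t\sum_{m<n}\big|q_{m+1,n}-\mathbf 1_{m\ge n-M}\big|\le C(G+\sqrt h).$$

Also $q_{0,n}\le Ch$, and $U^m-\lambda(W^m)=u^m+\theta w^m+a\chi^m+O(G^2)$. Hence (3.5) and (3.11) yield

$$w^n=\langle u\rangle^n+\theta\langle w\rangle^n+O(\eta G).\tag{3.14}$$

The scheme is conservative, so $w^{m+1}-w^m=\Delta t\,(U^m-Y^m+\lambda(W^m)d^m)$. Therefore $w^n-\langle w\rangle^n$ and $Q^n-\langle Q\rangle^n$ differ by at most $\lambda(0)D$. With (3.14), we get $|p^n-w^n|\le C_0D+C\eta G$. Projection onto an interval is 1-Lipschitz, so

$$|\hat w^n-w^n|\le\min\big(2C_0D,\ |g^n-w^n|\big)+C\eta G.\tag{3.15}$$

This proves (3.12) if $D\le\eta G$. In Steps 3 and 4 we assume $D>\eta G$.

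*Step 3: the shape of an arriving pulse.* Now $D>\Psi$. By (1.6), $\Psi=\max(D^{1/2}h^{3/8},Dh^{1/4})\ge h^{3/4}$. Consequently,

$$a\ge\eta^{-2}\max(D,\sqrt h),\qquad\sqrt h\,D/a\le\eta^2\Psi.$$

Put $\zeta=(D+G)/a+G+\sqrt h$. These inequalities and $G<D/\eta$ give

$$\zeta\le C\eta,\qquad\sqrt h\,\zeta\le C\eta G.\tag{3.16}$$

Let $t^n\in H_i$ and $t^l\in I_i$, so that $l<n$. We evaluate $v_J^l$ by (3.4). The initial data contribute at most $h^{-1/2}q_{0,l}\|v^0\|\le CG$. By (3.13), $v_0^m=a\chi^m+O(G+aG)$.

The pulses before pulse $i$, if any, have total weight at most $q_{m_{i-1}',l}$. Those after it have total weight at most $1-q_{m_{i+1},l}$. By Lemma 3.3(i), both weights are at most $Ch/\eta^2\le C\sqrt h$.

Pulse $i$ has weight $q_{m_i',l}-q_{m_i,l}$. Put $x^l=X_{m_i,l}/\sigma$. Then $X_{m_i',l}/\sigma=x^l-1+O(G+\sqrt h)$. By Lemma 3.3(ii), the weight equals $F(x^l)+O(G+\sqrt h)$. Since $Y^l=(1+O(G))(1+v_J^l+d^l)$, we conclude that

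$$(Y^l-1)/a=F(x^l)+O(\zeta).\tag{3.17}$$

*Step 4: the transit time.* As $t^l$ runs through $I_i$, the number $x^l$ increases from below $-1$ to above $1$. Its increments are at most $C\sqrt h\le C\zeta$.

The function $F$ is increasing on $(-\infty,\frac12]$, and $F'(0)>0$. By (3.17), there is a constant $C_1$ such that the threshold $1+aF(0)$ is not reached when $x^l\le-C_1\zeta$, and is reached when $C_1\zeta\le x^l\le\frac12$. So $l_i$ exists and $|x^{l_i}|\le C\zeta$. By (3.16), $|X_{m_i,l_i}|\le C\eta G$. Hence

$$\tau_i=X_{m_i,l_i}+\Delta t\sum_{m_i\le l<l_i}\big(1-\lambda(W^l)\big)=\theta\langle w\rangle^n+O(\eta G).$$

Here we used (2.1), (3.13), and the fact that the endpoints of the two summation windows differ by $O(\eta)$ in time. By (3.14), $|g^n-w^n|\le C\eta G$. Now (3.15) proves (3.12).

*Step 5: iteration.* Write $v_0^m=a\chi^m/\lambda(W^m)+\beta^m$. Then $|\beta^m|\le CG$ throughout the cycle, and (3.12) gives $|\beta^m|\le C\eta G$ for $m\ge n(2)$.

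We insert this into (3.4). By (3.6) and (3.11), the pulses contribute at most $C\eta^{-3}\Psi$ to $\|v^n\|$. At $n=n(4)$, the initial data and the terms $\beta^m$ with $m<n(2)$ contribute at most $Cq_{n(2),n(4)}G\le ChG$. Therefore

$$\max_{n\le n(4)}\|v^n\|\le C\|v^0\|+C\eta^{-3}\Psi,\qquad\|v^{n(4)}\|\le C\eta\|v^0\|+C\eta^{-3}\Psi.$$

Fix $\eta$ with $C\eta\le\frac14e^{-5\gamma_1}$, and put $R=\eta^2/2$. Since $C\eta^{-3}\Psi\le C\eta^3\le R/2$, the cycle ends in the ball of radius $R$ and can be repeated. After $k$ cycles, the norm is at most $e^{-5\gamma_1k}\|v^0\|+2C\eta^{-3}\Psi$. Each cycle lasts at most 5 time units, so (3.2) holds with $\varepsilon$ a constant multiple of $\Psi$.

*Step 6: large data for the velocity (1.2).* With $U^n\equiv1$ we have $v_0^n=\theta w^n$. By (3.4),

$$\|v^n\|\le q_{m,n}\|v^m\|+\theta\max_{m\le l<n}\|v^l\|.$$

Taking $m=0$ gives $\|v^n\|\le\|v^0\|/(1-\theta)$. So the velocity is at least some $\lambda_R>0$. If $t^n-t^m\ge2/\lambda_R$, Chebyshev's inequality gives $q_{m,n}\le2h$, which is at most $(1-\theta)/2$ for large $J$. Hence $\|v^n\|$ falls below $\eta^2/2$ within a time that is independent of $J$. We start the cycles at that time. ∎

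*Proof of Theorem 3.2(c).* Since $\gamma_1<\omega$, we can choose $\alpha<1$ close to 1 and $b>2\gamma_1/\alpha$ so large that the function $\psi(s)=\min\{1,e^{b(1-\alpha s)}\}$ satisfies

$$\vartheta:=\frac\theta\alpha\int_0^\infty e^{\gamma_1s}\psi(s)\,ds<1.$$

Suppose $|w^m|\le\kappa$ for $m<n$, where $\kappa$ and $h$ are small. Then $|1-\lambda(W^m)|\le\theta|w^m|/\alpha$. Markov's inequality gives

$$q_{m,n}\le\mathbb Ee^{b(1-hS_{m,n})}\le\exp\Big(b-(1-e^{-bh})\sum_{m\le l<n}r^l\Big),$$

and so $q_{m,n}\le\psi(t^n-t^m)$. By (3.5),

$$e^{\gamma_1t^n}|w^n|\le C\|v^0\|+\frac{1+\vartheta}2\max_{m<n}e^{\gamma_1t^m}|w^m|.$$

For small $R$, induction yields $|w^n|\le Ce^{-\gamma_1t^n}\|v^0\|\le\kappa$ for all $n$. Since $|v_0^m|\le C|w^m|$, formulas (3.4) and (3.6) give the same decay for $\|v^n\|$. ∎

## 4. Examples

The following examples evaluate the formulas above. They are not simulations.

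### 4.1. Example 1

Take $\lambda(s)=1/(1+s)$ and $\rho^*=1$, as in [9, Example 2]. Then $\theta=\frac12$ and $\omega\approx1.256$, which is a rate of about $0.628$ in the original time. If twice this rate is required, Theorem 2.2 shows that every ISS controller has

$$\gamma_2\gamma_3\ge\frac1{4\omega}.$$

With probing, Theorem 2.3 gives this rate and convergence to the equilibrium, for any known bound $D$ and any prescribed ball of initial data.

For the scheme, the amplitude $D=2.4\times10^{-3}$ used in [9] puts the two changes of regime in (1.6) at $J\approx3.1\times10^3$ and $J\approx3.0\times10^{10}$. These values ignore the constants in Theorem 3.2.

### 4.2. Example 2

Take $\lambda(s)=e^{-s}$ and the congested equilibrium $\rho^*=2$. Then $\theta=2$ and $\omega\approx-1.594$. By [5, Theorem 3.1], no proportional gain $k$ makes the linearized system exponentially stable.

Theorem 2.3 nevertheless gives local convergence at every rate, independently of the measurement error. Parts (a) and (b) of Theorem 3.2 apply for every $\gamma_1>0$. So for small $R$, large $\gamma_2$ and fixed $D\le\rho^*$, the least residual of the scheme is of exact order $h^{1/4}$ as $h\to0$, however small the prescribed rate is.

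## 5. Conclusion

Above the open-loop rate, and for small $D$, a residual proportional to $D$ as in [9] cannot be avoided within the ISS framework. A controller that knows $D$ and probes the system can remove it for the conservation law, near the equilibrium or semi-globally for the velocity (1.2). For the upwind scheme on fine meshes, numerical diffusion limits every controller to the order $\Psi(D,h)$, and this order is attained under the assumptions of Theorem 3.2(b).

We have not optimized the constants, and the mesh threshold $J_0$ given by the proof is very large. The borderline rate $\gamma_1=\omega$ and the discrete upper bound for $\theta=1$ are not settled here.

## References

[1] V. Anantharam and S. Verdú, *Bits through queues*, IEEE Trans. Inform. Theory, 42 (1996), pp. 4–18.

[2] D. Armbruster, D. E. Marthaler, C. Ringhofer, K. Kempf, and T.-C. Jo, *A continuum model for a re-entrant factory*, Oper. Res., 54 (2006), pp. 933–950.

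[3] W. Chen, C. Liu, and Z. Wang, *Global feedback stabilization for a class of nonlocal transport equations: The continuous and discrete case*, SIAM J. Control Optim., 55 (2017), pp. 760–784.

[4] J.-M. Coron, M. Kawski, and Z. Wang, *Analysis of a conservation law modeling a highly re-entrant manufacturing system*, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), pp. 1337–1359; arXiv:0907.1274.

[5] J.-M. Coron and Z. Wang, *Output feedback stabilization for a scalar conservation law with a nonlocal velocity*, SIAM J. Math. Anal., 45 (2013); arXiv:1301.6594.

[6] M. Diagne and I. Karafyllis, *Event-triggered boundary control of a continuum model of highly re-entrant manufacturing systems*, Automatica, 134 (2021).

[7] A. A. Feldbaum, *Dual control theory I–IV*, Autom. Remote Control, 21–22 (1960–1961).

[8] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

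[9] S. Göttlich, M. Herty, and G. Weldegiyorgis, *Input-to-state stability of a scalar conservation law with nonlocal velocity*, Axioms, 10 (2021), 12; arXiv:2011.03393.

[10] I. Karafyllis and M. Krstic, *Stability results for the continuity equation*, arXiv:1908.05995 (2019).

[11] J. D. C. Little, *A proof for the queuing formula: $L=\lambda W$*, Oper. Res., 9 (1961), pp. 383–387.

[12] C. A. Micchelli and T. J. Rivlin, *A survey of optimal recovery*, in Optimal Estimation in Approximation Theory, Plenum, 1977.

[13] *Semi-global stabilization of a nonlinear transport equation with nonlocal velocity*, ESAIM Control Optim. Calc. Var., 31 (2025), article 29, doi:10.1051/cocv/2025019.

[14] E. Zuazua, *Propagation, observation, and control of waves approximated by finite difference methods*, SIAM Rev., 47 (2005), pp. 197–243.
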